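# Sharp Thresholds for Avoiding the Bad Region in Nonconvex Simple Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In simple bilevel optimization, the multiplier of dynamic barrier methods degenerates in a *bad region*, where the lower-level gradient has squared norm at most $\tau$ and opposes the upper-level gradient. The fastest guarantees of Ahmadi, Cao, Mokhtari and Yazdandoost Hamedani assume that the iterates seldom enter this region. We ask whether any algorithm can find an $(\epsilon_f,\epsilon_g)$-stationary point that lies outside it or needs no multiplier. If $G_f$ bounds the upper-level gradient, the answer changes at $\tau\asymp\epsilon_f\epsilon_g/G_f^2$. Below this threshold, $\mathcal O(1/(\epsilon_f\epsilon_g))$ gradients suffice. Above it, every randomized algorithm needs $2^{\Omega(n)}$ exact queries in dimension $n$, even when such a point exists and the lower level is a known convex function of two coordinates. Hence no method with the usual convergence rate can guarantee rare visits. For a least-squares lower level with condition number $\kappa$ and small $\epsilon_f$, the transition occurs exactly at $\epsilon_g/\tau=\kappa$. We also determine, up to a constant factor, how small the perturbed barrier direction can be made with subexponentially many queries.

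## 1 Introduction

Simple bilevel optimization selects, among the minimizers of one objective, a point that is best for a second objective:

$$
\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\operatorname*{arg\,min}_{\mathbf z\in\mathbb R^n} g(\mathbf z). \tag{1}
$$

When $f$ and $g$ are smooth and nonconvex, the usual goal is a point where $\nabla g$ is small and $\nabla f+\lambda\nabla g$ is small for some $\lambda\ge0$. Dynamic barrier gradient descent (DBGD) [2] makes both squared norms at most $\epsilon$ in $\mathcal O(\epsilon^{-2})$ steps [3].

The DBGD multiplier has $\|\nabla g\|^2$ in its denominator, which makes it sensitive to noise. Ahmadi et al. [1] locate the difficulty in the *bad region*

$$
\mathcal R(\tau,\theta)=\{\mathbf x:\ \|\nabla g(\mathbf x)\|^2\le\tau,\ \ \nabla g(\mathbf x)^\top\nabla f(\mathbf x)<-\theta\|\nabla g(\mathbf x)\|^2\}. \tag{2}
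$$

Their stochastic dynamic barrier perturbed gradient method (SDBPG) adds a perturbation $\gamma$ to the denominator. Its analysis over $K$ iterations takes $\tau=K^{-1/2}$ and $\theta=K^{-1/4}$, and assumes that the expected number of visits to (2) is $\mathcal O(K^{1-\varsigma})$ for some $\varsigma>0$. Their penalty-regularized variant (PR-SDBPG) and the later method of Cortild et al. [4] remove this *rare-visit assumption* by tolerating visits.

One could instead try to make the assumption true. When $\tau<\epsilon_g$, the window $\tau<\|\nabla g\|^2\le\epsilon_g$ is compatible with stationarity and disjoint from the bad region. Any continuous path of critical points of $f+\lambda g$ along which $\|\nabla g\|$ falls from large values to zero must cross this window. A better algorithm might stop there.

**Gap.** To our knowledge, it has not been asked whether a stationary point outside the bad region can be found efficiently when one exists.

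**Contributions.** Call a stationary point *regular* if it lies outside (2) or is certified by $\lambda=0$. Table 1 summarizes our results on finding such points.

- **A threshold for general problems (Section 3).** The complexity passes from dimension-free to exponential at $\tau\asymp\epsilon_f\epsilon_g/G_f^2$ (Theorem 3.1). Every dimension-free method with rate $o(K^{-1/4})$ spends, on some instance, at least half of its iterations in the bad region in expectation (Corollary 3.2).
- **An exact threshold for least squares (Section 4).** Regular points are easy to find if $\epsilon_g/\tau>\kappa$. If $1<\epsilon_g/\tau<\kappa$ and $\epsilon_f,\theta$ are small, they are exponentially hard to find for *every* least-squares lower level with condition number $\kappa$ (Theorem 4.1).
- **An accuracy floor caused by the perturbation (Section 5).** With barrier parameter $\beta$, the squared norm of the SDBPG direction can be reduced efficiently to order $\beta\sqrt\gamma\,G_f$ and no further, even when this direction has a zero (Theorem 5.1). PR-SDBPG has no such floor.

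**Table 1.** Query complexity with exact oracles. PL stands for the Polyak–Łojasiewicz condition.

| Reference | Target | Lower level | Regime | Queries |
|---|---|---|---|---|
| Cao et al. [3] | stationary | nonconvex | $\epsilon_f=\epsilon_g=\epsilon$ | $\mathcal O(\epsilon^{-2})$ |
| Thm. 3.1(a) | regular | nonconvex | $\tau\le\epsilon_f\epsilon_g/(16G_f^2)$ | $\mathcal O(1/(\epsilon_f\epsilon_g))$ |
| Thm. 3.1(b) | regular | known, convex | $\tau\ge C\epsilon_f\epsilon_g/G_f^2$ | $2^{\Omega(n)}$ |
| Thm. 4.1(a) | regular | PL | fixed $\epsilon_g/\tau>\kappa$ | $\mathcal O(1/(\epsilon_f\epsilon_g))$ |
| Thm. 4.1(b) | regular | any least squares | fixed $\epsilon_g/\tau<\kappa$ | $2^{\Omega(n)}$ |

### 1.1 Additional related work

**Exponential lower bounds for equilibria.** Hiding a solution at the end of a long path goes back to the lower bound of Hirsch, Papadimitriou and Vavasis [5] for Brouwer fixed points. Rubinstein [6] adapted it to constant Euclidean accuracy. Exponential bounds are also known for min-max optimization [7] and performative stability [8]. Those problems involve high-dimensional vector fields that need not be gradients. Here the only unknown is one scalar function, and every target is an approximate critical point of a weighted sum $f+\lambda g$. Since such critical points are easy to find, the construction must put all the accessible ones outside the window.

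**Tools.** We conceal random directions from a randomized algorithm as in [9, 10]. Creating and cancelling pairs of critical points is a standard operation in Morse theory [11]. Our upper bounds are elementary applications of gradient descent, included to show that the lower bounds are sharp.

## 2 Preliminaries

### 2.1 Assumptions and definitions

**Assumption 2.1.** The functions $f$ and $g$ are bounded below, their gradients are Lipschitz with constants $L_f$ and $L_g$, and $\|\nabla f\|\le G_f$.

Write $g^*=\inf g$, $\Delta_f=f(\mathbf x_0)-\inf f$ and $\Delta_g=g(\mathbf x_0)-g^*$. Let $\mathcal P(G_f,C_g,M)$ be the class of such problems, in all dimensions, with $\|\nabla g\|\le C_g$ and $L_f,L_g,\Delta_f,\Delta_g\le M$. The letters $c$ and $C$ denote positive absolute constants, and $n$ always exceeds an absolute constant.

**Definition 2.1.** Following [3], a point $\mathbf x$ is *$(\epsilon_f,\epsilon_g)$-stationary* if $\|\nabla g(\mathbf x)\|^2\le\epsilon_g$ and $\|\nabla f(\mathbf x)+\lambda\nabla g(\mathbf x)\|^2\le\epsilon_f$ for some $\lambda\ge0$. We call it *regular* if, in addition, $\mathbf x\notin\mathcal R(\tau,\theta)$ or $\|\nabla f(\mathbf x)\|^2\le\epsilon_f$.

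The second alternative accepts points that are nearly critical for both objectives. Our upper bounds use it, and allowing it only strengthens the lower bounds.

**Oracle model.** A query returns the exact values and gradients of $f$ and $g$. Algorithms may be adaptive and randomized, and their iterates and outputs count as queries. An exact oracle is a stochastic oracle with zero variance, so the lower bounds also apply in the stochastic model of [1].

**Definition 2.2.** Points of a given kind are *hidden* in a family of problems on $\mathbb R^n$ if, for every algorithm making at most $2^{n/1000}$ queries, there is a problem in the family on which it queries such a point with probability at most $2^{-n/1000}$.

We use the Huber function $h$, defined by $h(v)=v^2/2$ for $|v|\le1$ and $h(v)=|v|-1/2$ otherwise. We also use the standard consequence of the descent lemma:

> **(GD)** If $\Phi$ has an $L$-Lipschitz gradient and initial gap $\Delta$, gradient descent with step $1/L$ reaches $\|\nabla\Phi\|^2\le\epsilon$ within $2L\Delta/\epsilon$ steps.

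## 3 The cost of avoiding the bad region

### 3.1 Complexity threshold

Throughout, let $\bar\lambda=2G_f/\sqrt{\epsilon_g}$.

**Theorem 3.1.** *Let $0<\tau<\epsilon_g$ and $0<\epsilon_f\le G_f^2$.*

*(a) Suppose $\tau\le\epsilon_f\epsilon_g/(16G_f^2)$. Under Assumption 2.1, gradient descent on $f+\bar\lambda g$ reaches a regular point within $8(L_f+\bar\lambda L_g)(\Delta_f+\bar\lambda\Delta_g)/\epsilon_f$ steps.*

*(b) Suppose $\tau\ge C\epsilon_f\epsilon_g/G_f^2$, $\epsilon_g\le C_g^2/16$ and $\theta\le G_f/(5\sqrt{\epsilon_g})$. There is a family of problems on $\mathbb R^n$, contained in $\mathcal P(G_f,C_g,C(G_f+C_g))$, in which regular points are hidden. All its members share one convex $g$ that depends on two coordinates. Each member has a $(0,\epsilon_g)$-stationary point outside $\mathcal R(\tau,\theta)$.*

The class in (b) does not depend on the tolerances. If $\tau$ is a fixed fraction of $\epsilon_g$, the lower bound holds at a constant value of $\epsilon_f$.

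*Proof sketch.* We arrange that a point with nearly parallel gradients carries one of two labels. One label makes $\|\nabla g\|^2$ larger than $\epsilon_g$, and the other makes it smaller than $\tau$. The value of $g$ acts as a clock, and the restriction of $f$ to a level set of $g$ is a landscape that changes with the clock. Its critical points all have the first label at the start and the second label at the end.

Initially there is one well. We create a well and a saddle at each interior vertex of an exponentially long secret path. As in Hilbert's hotel, every well then moves to the next vertex, and each saddle cancels with the well that has just arrived. One well remains, at the end of the path, and it is the only critical point whose label changes. All moves happen simultaneously in disjoint regions, so the function values and derivatives are bounded independently of the length of the path. Appendices A and B give the full proof. ∎

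### 3.2 Consequence for the rare-visit assumption

**Corollary 3.2.** *Fix $G_f$, $C_g$ and $M\ge C(G_f+C_g)$. Consider a method that produces $\mathbf x_0,\dots,\mathbf x_{K-1}$ using a number of queries bounded independently of the dimension. Suppose that on all of $\mathcal P(G_f,C_g,M)$,*

$$
\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla g(\mathbf x_k)\|^2+\min_{\lambda\ge0}\|\nabla f(\mathbf x_k)+\lambda\nabla g(\mathbf x_k)\|^2\Big]\le r_K=o(K^{-1/4}).
$$

*Then for every large $K$, some problem in this class with convex $g$ satisfies*

$$
\sum_{k<K}\mathbb P\big(\mathbf x_k\in\mathcal R(K^{-1/2},K^{-1/4})\big)\ge K/2 .
$$

**Remark 3.1.** The corollary covers every method with the $\mathcal O(K^{-1/2})$ rate of [3, 4]. If the number of queries is polynomial in $K$, dimension $\mathcal O(\log K)$ suffices. The instance may depend on $K$, so the corollary excludes a rare-visit bound that is uniform over the class. The assumption can still hold on particular problems.

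## 4 Least-squares lower levels

Ahmadi et al. illustrate their assumption with $g(\mathbf x)=\frac12\|A\mathbf x-\mathbf b\|^2$, under a kernel condition on $\nabla f$ that makes the bad region empty. We now drop that condition.

### 4.1 A multiplier switched by the lower-level value

Let $L_g$ and $\mu_g$ be the largest and the smallest nonzero eigenvalues of $A^\top A$, and let $\kappa=L_g/\mu_g$. Then

$$
2\mu_g(g-g^*)\le\|\nabla g\|^2\le2L_g(g-g^*). \tag{3}
$$

More generally, (3) holds for every $L_g$-smooth function with PL constant $\mu_g$. Put $g_0=\tau/(2\mu_g)$ and $g_1=\epsilon_g/(2L_g)$. If $\epsilon_g/\tau>\kappa$, then $g_0<g_1$, and the whole band $g_0<g-g^*\le g_1$ lies in the window. We switch the multiplier on across this band:

$$
\mathbf x_{k+1}=\mathbf x_k-\frac1L\big(\nabla f(\mathbf x_k)+\lambda(\mathbf x_k)\nabla g(\mathbf x_k)\big),\qquad
\lambda(\mathbf x)=\bar\lambda\min\Big\{1,\frac{[g(\mathbf x)-g^*-g_0]_+}{g_1-g_0}\Big\}, \tag{4}
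$$

where $L=L_f+3\bar\lambda L_g/(1-\kappa\tau/\epsilon_g)$.

### 4.2 Complexity results

**Theorem 4.1.**

*(a) Suppose Assumption 2.1 and (3) hold, $g^*$ is known, $\epsilon_f\le G_f^2$ and $\epsilon_g/\tau>\kappa$. Then (4) reaches a regular point within $2L(\Delta_f+\bar\lambda\Delta_g)/\epsilon_f$ steps.*

*(b) Suppose $1<\epsilon_g/\tau<\kappa$. There is $c'>0$, depending only on $\kappa$ and $\epsilon_g/\tau$, with the following property. Let $g$ be any least-squares function on $\mathbb R^n$ with condition number $\kappa$, let $\mathbf x_0$ minimize $g$, and let $\epsilon_f\le c'\epsilon_g$ and $\theta\le c'$. Then there is a family of upper-level objectives with*

$$
L_f\le L_g,\qquad G_f\le\sqrt{\epsilon_g},\qquad \Delta_f\le\epsilon_g/L_g,
$$

*in which regular points are hidden. Each member has a $(0,\epsilon_g)$-stationary point outside $\mathcal R(\tau,\theta)$.*

**Remark 4.1.** Part (b) places no condition on the rank of $A$, and the algorithm may know $A$ and $\mathbf b$. For a least-squares function, $\kappa$ is the ratio between the largest and smallest values of $\|\nabla g\|^2$ on a level set. Apart from the boundary case, the bad region can therefore be avoided efficiently at high accuracy exactly when a whole level set of $g$ fits in the window. The proof is in Appendix C.

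## 5 The accuracy floor of the perturbed direction

With exact gradients, the SDBPG direction is

$$
\mathbf d_\gamma=\nabla f+\lambda_\gamma\nabla g,\qquad \lambda_\gamma=\Big[\beta-\frac{\nabla g^\top\nabla f}{\|\nabla g\|^2+\gamma}\Big]_+ .
$$

The theorems on SDBPG in [1] bound the unperturbed direction, while the experiments track the sampled version of $\|\mathbf d_\gamma\|^2$ at fixed $\beta$ and $\gamma$. Our construction determines how small this second quantity can be made.

**Theorem 5.1.** *Suppose $0<\beta\sqrt\gamma\le G_f/100$ and $\sqrt\gamma\,G_f\le\beta C_g^2$. Put $E=\beta\sqrt\gamma\,G_f$ and $\lambda_*=\sqrt{E/\gamma}$.*

*(a) Under Assumption 2.1, gradient descent on $f+\lambda_*g$ reaches $\|\mathbf d_\gamma\|^2\le16E$ within $2(L_f+\lambda_*L_g)(\Delta_f+\lambda_*\Delta_g)/E$ steps.*

*(b) There is a family of problems on $\mathbb R^n$, contained in $\mathcal P(G_f,C_g,C(G_f+C_g))$ and sharing one convex $g$, in which points with $\|\mathbf d_\gamma\|^2\le cE$ are hidden. On each member, $\mathbf d_\gamma$ has an exact zero.*

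Part (b) applies to all algorithms, so no choice of step sizes, batch sizes or momentum removes the floor. The proof is in Appendix D.

**Remark 5.1 (Comparison with PR-SDBPG).** Write $S=\|\nabla g\|^2+\gamma$. The PR-SDBPG direction minimizes $\frac12\|\mathbf d-\nabla f\|^2+\frac{\mu}{2S}[\beta S-\nabla g^\top\mathbf d]_+^2$. Its optimality condition can be written as

$$
\nabla f+\mu\beta\nabla g=\mathbf d+\mu\min\{\beta,\ \nabla g^\top\mathbf d/S\}\,\nabla g .
$$

Hence $(\nabla f+\mu\beta\nabla g)^\top\mathbf d\ge\|\mathbf d\|^2$. With exact gradients and step $1/(L_f+\mu\beta L_g)$, the descent lemma gives

$$
\sum_{k\ge0}\|\mathbf d_k\|^2\le2(L_f+\mu\beta L_g)(\Delta_f+\mu\beta\Delta_g).
$$

So PR-SDBPG drives its own direction to zero at a dimension-free rate, for any fixed parameters.

## 6 Conclusion

Stationary points of (1) are easy to find, but keeping them outside the bad region can cost exponentially many queries. The transition is at $\tau\asymp\epsilon_f\epsilon_g/G_f^2$ in general, and at $\epsilon_g/\tau=\kappa$ for least squares. Fast methods for the general class must therefore be able to operate inside the bad region. We leave open the boundary case $\epsilon_g/\tau=\kappa$, and whether the level-set criterion of Remark 4.1 characterizes tractability for every convex lower level.

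# Technical Appendix

## A Auxiliary Lemmas

Let $m=n-2$, and let $e$ be the first coordinate vector of $\mathbb R^m$. A sequence $U=(u_0,\dots,u_T)$ in $e^\perp$, with $T\ge1$, is *admissible* if

$$
\|u_i\|=40\quad\text{for all }i,\qquad |u_i^\top u_j|\le160\quad\text{for }i\ne j.
$$

Put $o_i=u_i+e$, $U_k=(u_0,\dots,u_k)$ and $B(x)=h([\|x\|-50]_+)$.

**Lemma A.1 (Landscape and label).** *There is an absolute constant $C_0\ge1$ such that each admissible $U$ defines functions $H:\mathbb R^m\times\mathbb R\to\mathbb R$ and $\ell:\mathbb R^m\times\mathbb R\to[0,1]$ with the following properties.*

*(a) The gradients of $H$ and $\ell$ in $(x,t)$ are bounded by $C_0$ and are $C_0$-Lipschitz, and $|H-B|\le C_0$. We have $(H,\ell)=(B,1)$ for $t\le0$ and $(H,\ell)=(B,0)$ for $t\ge1$. If $\|x\|\ge100$, then $x^\top\nabla_xH\ge\|x\|/3$.*

*(b) If $0<\ell(x,t)<1$ and $\|\nabla_xH(x,t)\|<1/4$, then $\|x-o_T\|<1/2$.*

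*(c) Let $I=[\frac{12}{14},\frac{13}{14}]$. For $t\in I$ and $\|x-o_T\|\le1/4$, we have $\nabla_xH=x-o_T$ and $\partial_tH=0$. On this set, $\ell$ depends only on $t$ and goes from $1$ to $0$ as $t$ crosses $I$.*

*(d) Let $1\le k\le T$, and let $x$ be at distance more than $8$ from the polygonal path $u_k,\dots,u_T$. Then $U$ and $U_k$ define the same $(H,\ell)$ on a neighborhood of $\{x\}\times\mathbb R$.*

*Proof.* **Building blocks.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The cutoff $\omega_r(z)=1-\chi(\|z\|/r-1)$ equals $1$ for $\|z\|\le r$ and $0$ for $\|z\|\ge2r$. For $z=(w,y)\in\mathbb R\times\mathbb R^{m-1}$ and $v\in[-1,1]$, let

$$
P_v(z)=\tfrac12w|w|-vw+\tfrac12\|y\|^2 .
$$

Since $\nabla P_v(z)=(|w|-v,\,y)$,

$$
\|\nabla P_{-1}(z)\|\ge1,\qquad \|\nabla P_v(z)\|\ge\|z\|-1,\qquad \|\nabla P_1(z)\|=\min\{\|z-e\|,\|z+e\|\}. \tag{5}
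$$

Define a well and a label bump centered at $o$, and a saddle centered at $-e$:

$$
W_o(z)=\tfrac12\,\omega_{1/2}(z-o)\,(\|z-o\|^2-1),\qquad Y_o(z)=\omega_{1/4}(z-o),\qquad V(z)=\omega_{1/2}(z+e)P_1(z).
$$

Note that $W_e+V=P_1$ on the balls of radius $1/2$ about $e$ and $-e$.

Write $\Sigma[\psi](x)=\sum_{i=1}^{T-1}\psi(x-u_i)$. For $o\in\{o_0,o_T\}$, define five *frames*, each a pair $(H-B,\ \ell)$:

$$
\begin{aligned}
F_1(o)&=\big(W_o+\Sigma[\omega_4P_{-1}],\ \ Y_o\big),\\
F_2(o)&=\big(W_o+\Sigma[\omega_4P_{-1}],\ \ Y_o+\Sigma[\omega_2]\big),\\
F_3(o)&=\big(W_o+\Sigma[\omega_4P_{1}],\ \ Y_o+\Sigma[\omega_2]\big),\\
F_4(o)&=\big(W_o+\Sigma[\omega_4P_{1}],\ \ Y_o+\Sigma[Y_e+Y_{-e}]\big),\\
F_5(o)&=\big(W_o+\Sigma[W_e+V],\ \ Y_o+\Sigma[Y_e+Y_{-e}]\big).
\end{aligned}
$$

Every term is supported within distance $8$ of its vertex $u_i$, hence where $B=0$. Distinct vertices are more than $53$ apart.

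**The fourteen stages.** Let $B_0(x)=h(\|x-o_0\|)$. As $t$ goes from $0$ to $1$, the pair $(H-B,\ell)$ passes through

$$
\begin{aligned}
&(0,1)\to(B_0-B,\,1)\to(B_0-B,\,Y_{o_0})\to F_1(o_0)\to\dots\to F_5(o_0)\\
&\qquad\Rightarrow F_5(o_T)\to\dots\to F_1(o_T)\to\big(W_{o_T}+\Sigma[\omega_4P_{-1}],\,0\big)\to(0,0).
\end{aligned}
$$

It is constant in $t$ outside $[0,1]$. Stage $j$ occupies $t\in[\frac{j-1}{14},\frac j{14}]$ and has parameter $\sigma=\chi(14t-j+1)$. Each arrow $\to$ is linear interpolation in $\sigma$.

The arrow $\Rightarrow$ is stage 8. In it, with $p_i=(1-\sigma)o_i+\sigma o_{i+1}$, we set

$$
H-B=\sum_{i=0}^{T-1}W_{p_i}+\Sigma[V],\qquad \ell=\sum_{i=0}^{T-1}Y_{p_i}+\Sigma[Y_{-e}].
$$

This equals $F_5(o_0)$ at $\sigma=0$ and $F_5(o_T)$ at $\sigma=1$.

The terms in stage 8 never overlap. The moving terms vanish where $e^\top x\le0$, and the fixed terms vanish where $e^\top x\ge0$. For $i<j$, the vector $p_i-p_j$ is a combination of at most four vertices, with coefficient $1-\sigma$ on $u_i$ and $-\sigma$ on $u_{j+1}$. The Gram matrix of these vertices has smallest eigenvalue at least $1600-3\cdot160=1120$. Thus $\|p_i-p_j\|^2\ge560$. In particular, $0\le\ell\le1$ in all stages.

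**Proof of (a).** Each term has bounded values and a bounded, Lipschitz gradient in $(x,t)$, with absolute constants. This includes $B_0-B$, since $|B_0-B|\le91$, and the moving terms, since $\|o_{i+1}-o_i\|\le80$. At any two points of a stage, only a bounded number of terms contribute, so the bounds for the sums do not depend on $T$. Consecutive stages join with matching gradients because $\chi'(0)=\chi'(1)=0$.

For $\|x\|\ge100$, $H$ is a convex combination of $B$ and $B_0$. There $x^\top\nabla B=\|x\|$, and $x^\top\nabla B_0\ge\|x\|\frac{\|x\|-41}{\|x\|+41}\ge\|x\|/3$.

**Proof of (b).** Suppose $0<\ell(x,t)<1$. This cannot happen in stages 1 and 14. In stage 13 it forces $\|x-o_T\|<1/2$. We show that $\|\nabla_xH\|\ge1/4$ in every other stage. Call $\{1/4<\|x-o\|<1/2\}$ the *shell* about $o$.

- In stage 2, $\|x-o_0\|>1/4$ and $\|\nabla_xH\|=\min\{1,\|x-o_0\|\}$.
- In stage 3, $x$ lies in the shell about $o_0$, where both endpoint functions have gradient $x-o_0$.
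- In stage 8, $x$ lies in the shell about some $p_i$ or $u_i-e$, and $\|\nabla_xH\|$ is its distance to that center.

The remaining stages join consecutive frames $F_j(o)$ and $F_{j+1}(o)$, in one order or the other. If $x$ lies in the shell about $o$, then $\nabla_xH=x-o$. Otherwise $z=x-u_i$ has $\|z\|<4$ for some $1\le i<T$, and we apply (5).

- Between $F_1$ and $F_2$, $H=P_{-1}(z)$ near $x$.
- Between $F_2$ and $F_3$, $\|z\|>2$ and $H=P_v(z)$ near $x$ for some $v\in[-1,1]$.
- Between $F_3$ and $F_4$, $H=P_1(z)$ near $x$. Both labels equal $1$ within distance $1/4$ of $\pm e$, so $\|z\mp e\|>1/4$.
- Between $F_4$ and $F_5$, $z$ lies in the shell about $e$ or $-e$, where both endpoint functions equal $P_1(z)$.

**Proof of (c).** The interval $I$ is stage 13. On the stated set, $H=\frac12(\|x-o_T\|^2-1)$ and $\ell=1-\sigma$.

**Proof of (d).** In each stage, the formulas for $U$ and $U_k$ differ only in terms attached to vertices $u_i$ with $i\ge k$ and in moving terms with index $i\ge k$. All of these are supported within distance $8$ of the path $u_k,\dots,u_T$. ∎

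**Lemma A.2 (The end of the path is hidden).** *Suppose each admissible $U$ defines a problem $(f_U,g)$ on $\mathbb R^n$ of the form*

$$
f_U(\mathbf x)=\mathcal F\big(\mathbf x,\ H(x,t),\ \ell(x,t)\big),
$$

*where $g$, $\mathcal F$ and the continuous map $\mathbf x\mapsto(x,t)$ do not depend on $U$. Call $\mathbf x$ **terminal** if $\|x-o_T\|<1/2$. Then terminal points are hidden in this family.*

*Proof.* Let $T=\lfloor\exp(\frac{m-1}{500})\rfloor$, which exceeds $2^{n/1000}$. Draw $u_0,\dots,u_T$ independently and uniformly from $\{0\}\times\{\pm40/\sqrt{m-1}\}^{m-1}$. By Hoeffding's inequality, $U$ fails to be admissible with probability at most $2T^2\exp(-\frac{m-1}{200})\le1/2$.

Say that $x$ *sees* $u_j$ if $\|x\|\le48$ and $x^\top u_j\ge400$. For fixed $x$, Hoeffding's inequality bounds the probability of this by $\exp(-\frac{m-1}{50})$.

Suppose $U$ is admissible and $\|x-p\|\le8$ for some $p\in[u_i,u_{i+1}]$. Since $720\le\|p\|^2\le1600$, we get $\|x\|\le48$ and $x^\top p\ge720-320=400$. Thus a point within distance $8$ of the path $u_k,\dots,u_T$ sees some $u_j$ with $j\ge k$.

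Simulate the algorithm, answering its $k$-th query ($1\le k\le T$) with the problem defined by $U_k$, or with zeros if $U_k$ is not admissible. The $k$-th simulated query depends only on the random seed and on $u_0,\dots,u_{k-1}$. Therefore, except with probability $T^2\exp(-\frac{m-1}{50})$, there is no pair $k\le j$ such that the $k$-th query sees $u_j$.

If there is no such pair and $U$ is admissible, Lemma A.1(d) and induction on $k$ show that the simulation is the true run on $(f_U,g)$. Moreover, the $x$-component of every query is at distance more than $8$ from $u_T$, so no query is terminal. Averaging over admissible $U$ gives one for which a terminal point is queried with probability at most $2T^2\exp(-\frac{m-1}{50})\le2^{-n/1000}$. ∎

**Lemma A.3 (Encoding the label in $\|\nabla g\|$).** *Let $\lambda_*>0$, $0<b_1<b_0$ and $c_0=1/(600C_0^2)$. There is a family as in Lemma A.2, with $g$ a convex function of two coordinates, such that*

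$$
\|\nabla f\|\le2\lambda_*b_0,\quad \|\nabla g\|\le2b_0,\quad L_f,\Delta_f\le C\lambda_*b_0,\quad L_g,\Delta_g\le Cb_0,
$$

*and each member has the following properties.*

*(a) For every $b\in[b_1,b_0]$, some point satisfies $\nabla f=-\lambda_*\nabla g$ and $\|\nabla g\|=b$.*

*(b) Suppose a nonterminal point satisfies $\|\nabla f+\lambda\nabla g\|\le c_0\lambda_*b_1$ for some $\lambda$. Then there are a unit vector $\mathbf n$ and numbers $b,\sigma,\nu$ with $\nabla g=-\sigma b\,\mathbf n$ and $\mathbf n^\top\nabla f=\nu b$, for which one of the following holds:*

- ***steep case:*** $\ \sigma=1$, $\ b\ge0.9\,b_0$, $\ \nu\le1.1\,\lambda_*$;
- ***flat case:*** $\ 0\le\sigma\le1$, $\ b_1\le b\le1.1\,b_1$, $\ \nu\ge0.9\,\lambda_*$.

*Proof.* We may assume $\lambda_*=b_0=1$, and afterwards multiply $f$ by $\lambda_*b_0$ and $g$ by $b_0$. Write $\mathbf x=(x,\alpha,s)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and $\mathbf x_0=0$. Put $\alpha_0=\sqrt{1-b_1^2}$ and $\eta=1/(30C_0)$, and define

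$$
t=b_1s-h(\alpha),\qquad \Psi(x,\alpha,t)=H(x,t)+h\big(\alpha-\alpha_0\ell(x,t)\big),
$$

$$
g=h([2-t]_+),\qquad f=h(t+1)+\eta\,\Psi(x,\alpha,t).
$$

The function $g$ is convex, because $2-t$ is convex and $h([\cdot]_+)$ is convex and nondecreasing.

We have $\nabla t=(0,-h'(\alpha),b_1)$. Let $b=\|\nabla t\|\in[b_1,\sqrt2]$ and $\mathbf n=\nabla t/b$. As a function of $\alpha$, $b$ is $1$-Lipschitz, equals $b_1$ at $0$, and equals $1$ at $\alpha_0$. With $\sigma=\min\{1,[2-t]_+\}$ and $p=h'(\alpha-\alpha_0\ell)$,

$$
\nabla g=-\sigma b\,\mathbf n,\qquad \nabla f=\big(h'(t+1)+\eta\,\partial_t\Psi\big)\,b\,\mathbf n+\eta\,(\nabla_x\Psi,\ p,\ 0). \tag{6}
$$

Since $|\partial_t\Psi|$ and $\|\nabla_x\Psi\|$ are at most $2C_0$, both gradients have norm at most $2$. Each factor in (6) is bounded and Lipschitz with absolute constants when $b\,\mathbf n=\nabla t$ is taken as one factor, which bounds $L_f$ and $L_g$. Also $\Delta_g=3/2$, and $\Delta_f\le1$ because $H\ge-C_0$.

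For (a), take $x=o_T$, $t\in I$, $\alpha=\alpha_0\ell(o_T,t)$ and $s=(t+h(\alpha))/b_1$. Lemma A.1(c) gives $\nabla\Psi=0$, so $\nabla f=\nabla t=-\nabla g$. As $t$ crosses $I$, $b$ moves continuously from $1$ to $b_1$.

For (b), the component of $\nabla f$ orthogonal to $\mathbf n$ has norm at most $c_0b_1$. By (6), this says

$$
\|\nabla_x\Psi\|^2+\frac{p^2b_1^2}{b^2}\le\Big(\frac{b_1}{20C_0}\Big)^2 .
$$

Hence $|p|\le b/(20C_0)<1$, so $p=\alpha-\alpha_0\ell$. Moreover,

$$
\|\nabla_xH\|\le\|\nabla_x\Psi\|+C_0|p|\le(1+\sqrt2)/20<1/4 .
$$

The point is nonterminal, so Lemma A.1(b) gives $\ell\in\{0,1\}$. Setting $\nu=\mathbf n^\top\nabla f/b$, we also obtain from (6)

$$
|\nu-h'(t+1)|\le2C_0\eta+\eta\,|p\,h'(\alpha)|/b^2\le0.1 .
$$

If $\ell=1$, then $t<1$, so $\sigma=1$. Also $|b-1|\le|p|\le b/20$ and $\nu\le1.1$. This is the steep case.

If $\ell=0$, then $t>0$, so $h'(t+1)=1$ and $\nu\ge0.9$. Also $0\le b-b_1\le|p|\le b/20$. This is the flat case. ∎

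## B Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1(a).* By (GD), some iterate within the stated number of steps has $\|\nabla f+\bar\lambda\nabla g\|\le\sqrt{\epsilon_f}/2$. There $\|\nabla g\|\le2G_f/\bar\lambda=\sqrt{\epsilon_g}$, so the point is stationary. If $\|\nabla f\|^2>\epsilon_f$, then

$$
\|\nabla g\|^2>\frac{\epsilon_f}{4\bar\lambda^2}=\frac{\epsilon_f\epsilon_g}{16G_f^2}\ge\tau .
$$

In either case the point is regular. ∎

*Proof of Theorem 3.1(b).* Apply Lemma A.3 with

$$
b_0=2\sqrt{\epsilon_g},\qquad b_1=\sqrt\tau/2,\qquad \lambda_*=G_f/(4\sqrt{\epsilon_g}).
$$

Since $2\lambda_*b_0=G_f$ and $2b_0\le C_g$, the family lies in the stated class. Lemma A.3(a) with $b=\sqrt{\epsilon_g}$ gives a $(0,\epsilon_g)$-stationary point with $\|\nabla g\|^2>\tau$.

For $C\ge64/c_0^2$, the hypothesis on $\tau$ gives $\sqrt{\epsilon_f}\le c_0\lambda_*b_1$. Lemma A.3(b) therefore applies to every nonterminal stationary point. The steep case is impossible, because it gives $\|\nabla g\|\ge1.8\sqrt{\epsilon_g}$.

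In the flat case, $\|\nabla f\|\ge0.9\lambda_*b_1>\sqrt{\epsilon_f}$, so stationarity forces $\nabla g\ne0$. Furthermore, $\|\nabla g\|\le1.1b_1<\sqrt\tau$ and

$$
\nabla g^\top\nabla f=-\nu\sigma b^2\le-0.9\lambda_*\|\nabla g\|^2<-\theta\|\nabla g\|^2 .
$$

So the point is not regular. Every regular point is thus terminal, and Lemma A.2 completes the proof. ∎

*Proof of Corollary 3.2.* Let $\tau=K^{-1/2}$, $\theta=K^{-1/4}$ and $\epsilon_f=\epsilon_g=\max\{4r_K,2\tau\}$. Then $\epsilon_f\epsilon_g=o(\tau)$, so Theorem 3.1(b) applies for large $K$. Choose $n$ so that $2^{n/1000}$ exceeds both $4$ and the number of queries, and take the problem provided by Definition 2.2.

By Markov's inequality, a uniformly chosen iterate is stationary with probability at least $3/4$. It is regular with probability at most $1/4$. A stationary point that is not regular lies in $\mathcal R(\tau,\theta)$, which proves the claim. ∎

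## C Proof of Theorem 4.1

*Proof of (a).* Let $w=g_1-g_0=\frac{\epsilon_g}{2L_g}(1-\kappa\tau/\epsilon_g)$. Iteration (4) is gradient descent on

$$
\Phi=f+\bar\lambda w\,h\big([g-g^*-g_0]_+/w\big),
$$

whose initial gap is at most $\Delta_f+\bar\lambda\Delta_g$. The multiplier $\lambda(\mathbf x)$ varies only where $g-g^*\le g_1$, and there $\|\nabla g\|^2\le\epsilon_g$ by (3). Hence $\nabla\Phi$ is Lipschitz with constant $L_f+\bar\lambda(L_g+\epsilon_g/w)\le L$. By (GD), some iterate within the stated number of steps has $\|\nabla\Phi\|^2\le\epsilon_f$.

This iterate is stationary. If $g-g^*\le g_1$, then (3) gives $\|\nabla g\|^2\le\epsilon_g$. Otherwise $\lambda(\mathbf x)=\bar\lambda$, and $\|\nabla g\|\le2G_f/\bar\lambda=\sqrt{\epsilon_g}$.

It is also regular. If $g-g^*\le g_0$, then $\lambda(\mathbf x)=0$ and $\|\nabla f\|^2\le\epsilon_f$. Otherwise (3) gives $\|\nabla g\|^2>\tau$. ∎

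*Proof of (b).* **Normalization.** Replace each objective $\psi\in\{f,g\}$ by $\frac{L_g}{\epsilon_g}\psi\big(\mathbf x_0+\frac{\sqrt{\epsilon_g}}{L_g}\,\cdot\big)$. This divides $\epsilon_f$, $\epsilon_g$ and $\tau$ by $\epsilon_g$, and preserves $\theta$ and $\kappa$. We may thus assume $L_g=\epsilon_g=1$, $\mathbf x_0=0$ and $1/\kappa<\tau<1$. We must achieve $L_f,G_f,\Delta_f\le1$.

Fix $1<R_0<R_1<\sqrt{\kappa\tau}$, depending only on $\kappa$ and $\tau$. Below, the constants in $\mathcal O(\cdot)$ depend only on $\kappa$ and $\tau$, and $\rho>0$ is sufficiently small in terms of them.

In an orthonormal eigenbasis of $\nabla^2g$, write

$$
\mathbf x=(\rho x,\ \sqrt\kappa\,R\cos\alpha,\ R\sin\alpha),\qquad x\in\mathbb R^m,\quad R\ge0,
$$

where the last two coordinates belong to the eigenvalues $1/\kappa$ and $1$. For a positive semidefinite matrix $Q$ of norm at most $1$,

$$
g-g^*=\tfrac12R^2+\tfrac{\rho^2}2x^\top Qx,\qquad \|\nabla g\|^2=R^2\big(\kappa^{-1}\cos^2\alpha+\sin^2\alpha\big)+\rho^2\|Qx\|^2. \tag{7}
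$$

**Construction.** Set

$$
t=\frac{R-R_0}{R_1-R_0},\qquad a=\frac\pi2\big(1-\ell(x,t)\big),\qquad f_0=h\big([\sqrt\kappa+1-R\cos(\alpha-a)]_+\big)+\rho H(x,t).
$$

For $R\notin(R_0,R_1)$, the angle $a$ is constant on each side, $R\cos(\alpha-a)$ is linear in $\mathbf x$, and $H=B$. For $R\in[R_0,R_1]$, the polar coordinates have bounded derivatives. So the gradient of $f_0$, its Lipschitz constant and the initial gap are all bounded in terms of $\kappa$, $\tau$ and $\rho$ alone.

Let $f=c_1f_0$, with $c_1>0$ chosen so that these three bounds become at most $1$. The resulting family has the form required by Lemma A.2. When $R\le\sqrt\kappa$, the outer function in the first term of $f_0$ has derivative $1$.

**Stationary points.** Suppose $\|\nabla g\|\le1$ and $\|\nabla f_0+\lambda\nabla g\|\le\rho^2$ for some $\lambda\ge0$. By (7), $R\le\sqrt\kappa$. Also $R>0$, since at $R=0$ the second-to-last component of $\nabla f_0+\lambda\nabla g$ is $-1/\sqrt\kappa$. The angular, radial and $x$-components give

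$$
\begin{aligned}
\sin(\alpha-a)&=\mathcal O(\rho^2),\\
\lambda R-\cos(\alpha-a)-R\sin(\alpha-a)\,\partial_Ra+\tfrac{\rho}{R_1-R_0}\partial_tH&=\mathcal O(\rho^2),\\
\nabla_xH+\lambda\rho\,Qx-\rho^{-1}R\sin(\alpha-a)\nabla_xa&=\mathcal O(\rho^2).
\end{aligned}
$$

Because $\lambda R\ge0$, the second equation excludes the possibility that $\cos(\alpha-a)$ is near $-1$. Therefore

$$
\alpha=a+\mathcal O(\rho^2)\pmod{2\pi},\qquad \lambda R=1+\mathcal O(\rho),\qquad \nabla_xH+\lambda\rho\,Qx=\mathcal O(\rho). \tag{8}
$$

Take the inner product of the last relation with $x$. Since $Q\succeq0$, Lemma A.1(a) yields $\|x\|<100$. There are now three cases.

- If $0<\ell<1$, then $R>R_0>1$, so $\lambda\le2$. By (8), $\|\nabla_xH\|=\mathcal O(\rho)<1/4$. The point is terminal by Lemma A.1(b).
- If $\ell=0$, then $R>R_0$ and $a=\pi/2$. By (7), $\|\nabla g\|^2\ge R_0^2-\mathcal O(\rho)>1$, a contradiction.
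- If $\ell=1$, then $R<R_1$ and $a=0$. By (7), $\|\nabla g\|^2\le R_1^2/\kappa+\mathcal O(\rho)<\tau$.

In the last case, (7) and (8) also give

$$
\lambda\ \ge\ \lambda\|\nabla g\|\ \ge\ \lambda R/\sqrt\kappa\ \ge\ 1/(2\sqrt\kappa).
$$

Consequently $\|\nabla f_0\|\ge\lambda\|\nabla g\|-\rho^2>\rho^2$, and

$$
\nabla g^\top\nabla f_0\le-\lambda\|\nabla g\|^2+\rho^2\|\nabla g\|\le-\frac{\|\nabla g\|^2}{4\sqrt\kappa}<0 .
$$

Put $c'=\min\{c_1^2\rho^4,\ c_1/(5\sqrt\kappa)\}$. If $\epsilon_f\le c'$ and $\theta\le c'$, we have shown that every nonterminal stationary point of $(f,g)$ lies in $\mathcal R(\tau,\theta)$ and has $\|\nabla f\|^2>\epsilon_f$. Regular points are therefore terminal, and Lemma A.2 shows that they are hidden.

**Existence.** For $t\in I$, take

$$
R=R_0+t(R_1-R_0),\qquad \lambda=1/R,\qquad x=(\mathrm{Id}+\lambda\rho Q)^{-1}o_T,\qquad \alpha=a(x,t).
$$

Then $\|x-o_T\|\le41\rho\le1/4$, and Lemma A.1(c) gives $\nabla f_0+\lambda\nabla g=0$. As $t$ crosses $I$, $\alpha$ moves from $0$ to $\pi/2$. By (7), $\|\nabla g\|^2$ moves continuously from below $\tau$ to above $1$. A point where it equals $1$ is $(0,1)$-stationary and lies outside $\mathcal R(\tau,\theta)$. ∎

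## D Proof of Theorem 5.1

Let $N=\sqrt{G_f/(\beta\sqrt\gamma)}\ge10$, so that $\lambda_*=\beta N$ and $\sqrt E=\lambda_*\sqrt\gamma=\beta G_f/\lambda_*$. If $\nabla f=-\lambda_*\nabla g$ and $b=\|\nabla g\|$, then

$$
\mathbf d_\gamma=\Big(\beta-\frac{\lambda_*\gamma}{b^2+\gamma}\Big)\nabla g. \tag{9}
$$

*Proof of (a).* By (GD), some iterate within the stated number of steps has $\|\nabla f+\lambda_*\nabla g\|\le\sqrt E\le G_f$. There $b=\|\nabla g\|\le2G_f/\lambda_*$.

For fixed $\nabla g$, the direction $\mathbf d_\gamma$ is a $2$-Lipschitz function of $\nabla f$. It therefore differs from the right side of (9) by at most $2\sqrt E$. That right side has norm at most $\max\{\beta b,\ \lambda_*\sqrt\gamma/2\}\le2\sqrt E$. Thus $\|\mathbf d_\gamma\|\le4\sqrt E$. ∎

*Proof of (b).* Apply Lemma A.3 with this $\lambda_*$, with $b_0=N\sqrt\gamma/2$ and with $b_1=\sqrt\gamma$. Then $2\lambda_*b_0=G_f$, $2b_0\le C_g$ and $\lambda_*b_1=2\beta b_0=\sqrt E$. The number $b=\sqrt{\gamma(N-1)}$ lies in $[b_1,b_0]$, so Lemma A.3(a) and (9) give an exact zero of $\mathbf d_\gamma$.

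Suppose a nonterminal point has $\|\mathbf d_\gamma\|\le c_0\sqrt E$. Then Lemma A.3(b) applies. In the steep case, $\lambda_\gamma\ge\beta+\nu b^2/(b^2+\gamma)$, so

$$
-\mathbf n^\top\mathbf d_\gamma=(\lambda_\gamma-\nu)b\ge\Big(\beta-\frac{\nu\gamma}{b^2+\gamma}\Big)b\ge\Big(1-\frac{5.5}N\Big)\beta b\ge\frac{\sqrt E}5 .
$$

In the flat case, $\lambda_\gamma=\beta+\nu\sigma b^2/(\sigma^2b^2+\gamma)$, so

$$
\mathbf n^\top\mathbf d_\gamma=\Big(\frac{\nu\gamma}{\sigma^2b^2+\gamma}-\sigma\beta\Big)b\ge\Big(\frac{0.9}{2.21}-\frac1N\Big)\lambda_*b_1\ge\frac{\sqrt E}5 .
$$

Both contradict $c_0<1/5$. Every point with $\|\mathbf d_\gamma\|^2\le c_0^2E$ is therefore terminal, and Lemma A.2 shows that these points are hidden. ∎
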